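\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathrm{S}^1}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{Sharp adaptive estimation of a function from its noisy exponential or attenuated Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abhishek and Arya found the adaptive rate, up to constant factors, for pointwise estimation of a Sobolev function from random samples of its exponential Radon transform in Gaussian noise. We find the exact constant. A single estimator attains it for every smoothness and every radius of the Sobolev ball, and no adaptive estimator does better on even one ball. The result also holds for the attenuated Radon transform with any smooth attenuation, for all power losses, and for noise of unknown, possibly heavy-tailed distribution. For the exponential Radon transform the same constant is attained without knowledge of the attenuation, provided that the function is not too close to a radial one.
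\end{abstract}

\section{Introduction}

In Single Photon Emission Computed Tomography (SPECT), a camera travels around a patient and records photons emitted by a radioactive tracer. The aim is to recover the concentration $f$ of the tracer. Tissue absorbs some of the photons, so each measurement is a weighted line integral of $f$, called its attenuated Radon transform. The weight depends on the direction of travel, and the two views along a line therefore carry different amounts of information about a point on it. For a constant attenuation $\mu$ the data reduce to the exponential Radon transform (ERT)
\begin{equation}\label{ert}
T_\mu f(\theta,s)=\int_{x\cdot\theta=s}e^{\mu x\cdot\theta^\perp}f(x)\,dx,
\end{equation}
where $\theta=(\cos\varphi,\sin\varphi)$ and $\theta^\perp=(-\sin\varphi,\cos\varphi)$. Inversion formulas are given in \cite{TM} for the ERT and in \cite{ABK,Nov,Nat} for variable attenuation.

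The statistical theory of the classical Radon transform goes back to \cite{JS,KorT}, and Cavalier \cite{Cav} treated local adaptation. For the ERT, Abhishek \cite{Abh} showed that the minimax mean squared error at a point, over a Sobolev ball of smoothness $\beta>1$, has order $n^{-q}$ with $q=(2\beta-2)/(2\beta+1)$. Abhishek and Arya \cite[Theorems 3 and 4]{AA} showed that the order becomes $(\log n/n)^q$ when $\beta$ is unknown. Brenner Miguel and Steck \cite{BS} proved the corresponding result for density estimation from the classical Radon transform. These results leave the constant open. Exact constants of pointwise adaptation were found for direct observations in \cite{LS,Tsy,KT1,But}. The closest such result is due to Klemel\"a and Tsybakov \cite{KT2}. It concerns a Riesz transform observed in Gaussian white noise, a model which corresponds to $\mu=0$. There the operator is a known Fourier multiplier. For $\mu\ne0$ the normal operator of \eqref{ert} is neither translation invariant nor locally isotropic, and a random design adds to the variance of linear estimators.

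We determine the exact adaptive risk. In the model of \cite{AA}, with noise variance $\sigma^2$, the adaptive mean squared error at $x_0$ over the ball $H(\beta,C)$ is asymptotic to
\begin{equation}\label{headline}
\frac{\int_0^{2\pi}\cosh^{-q}(2\mu|x_0|\sin\varphi)\,d\varphi}{4\pi(2\beta+1)\sin(\pi q)}
\left(\frac{(2\beta+1)C}{3}\right)^{1-q}
\left(\frac{3\sigma^2\log n}{(\beta-1)n}\right)^{q}.
\end{equation}
Our estimator uses none of $\beta$, $C$ and $\sigma$. An estimator that improves on \eqref{headline} by a constant factor for one pair $(\beta,C)$ must lose a power of $n$ on smoother classes. We prove this for all injective Radon transforms with a smooth positive weight, which includes the attenuated Radon transform. The noise distribution may be unknown, in which case $\sigma^2$ is replaced by its inverse Fisher information. Finally we allow $\mu$ to be unknown. Hertle \cite{Her} and Solmon \cite{Sol} showed that $T_\mu f$ determines $\mu$ exactly when $f$ is not radial, and Magra and van der Vaart \cite{MV} recently studied Bayesian inference on a constant attenuation. We prove a quantitative form of the identification theorem and deduce that, away from radial functions, \eqref{headline} is attained without knowing $\mu$.

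Several ingredients are borrowed. The selection rule is a variant of Lepski's method \cite{Lep}, written with intervals in the spirit of \cite{GN}. Its calibration and the extremal problem behind the constant follow \cite{LS,Tsy,KT1,KT2}, and the lower bound is a two-point argument as in \cite{Lep,BL}. Combining opposite views to reduce noise in the ERT is an idea of Metz and Pan \cite{MP}. One-step correction with an estimated score is classical \cite{Bic}; see \cite{YSS} for recent work in nonparametric regression. We estimate the score by the criterion of Cox \cite{Cox}, also used in \cite{FKXS}. The main point of our proof is that one crude pilot estimator is accurate enough, for every $\beta>1$, to remove the effects of the random design, the variation of the weight, the nonlinearity of the score and the unknown attenuation.

Section 2 describes the model and defines the constant. Section 3 constructs the estimator and proves an oracle inequality (Theorem \ref{oracle}), the sharp upper and lower bounds (Theorems \ref{upper} and \ref{lower}), and the result for unknown attenuation (Theorem \ref{unknown}). The auxiliary lemmas are proved in the appendix.

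\section{Problem set-up and definitions}

Let $B_1$ be the closed unit disc, let $Z=\Sp\times[-1,1]$, and let $d\nu=d\theta\,ds/(4\pi)$ be the uniform distribution on $Z$. Functions on $B_1$ are real valued and extended by zero. We write
\[
\widetilde f(\xi)=\frac1{2\pi}\int_{\R^2}f(x)e^{-ix\cdot\xi}dx,\qquad
\|f\|_t^2=\int_{\R^2}(1+|\xi|^2)^t|\widetilde f(\xi)|^2d\xi .
\]
As in \cite{AA}, $H(\beta,C)=\{f:\|f\|_\beta^2\le C\}$, and $B(L)$ consists of the functions supported in $B_1$ with $|f|\le L$. We fix $0<L\le\infty$ and put $\F(\beta,C)=H(\beta,C)\cap B(L)$ for $\beta>1$. These functions are continuous, so they vanish on the unit circle. We estimate $f(x_0)$ at a fixed point with $|x_0|<1$.

\begin{definition}
The Radon transform with weight $w$ and its dual are
\[
Tf(\theta,s)=\int_{x\cdot\theta=s}w(x,\theta)f(x)\,dx,\qquad
T^\sharp u(x)=\int_{\Sp}w(x,\theta)u(\theta,x\cdot\theta)\,d\theta .
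\]
\end{definition}

\noindent\textbf{Assumption A.} The weight $w\in C^\infty(\R^2\times\Sp)$ is positive, and $T$ is injective on smooth functions supported in $B_1$.

\medskip
This holds for the ERT \cite{TM}. It also holds for the attenuated Radon transform, whose weight is $\exp(-\int_0^\infty\mu(x+t\theta^\perp)dt)$, for every real $\mu\in C_c^\infty(\R^2)$ \cite{Nov,Nat}.

The observations are $(z_i,Y_i)$, $i=1,\dots,n$, where
\begin{equation}\label{model}
Y_i=Tf(z_i)+\epsilon_i .
\end{equation}
The points $z_i=(\theta_i,s_i)$ are i.i.d.\ with law $\nu$. The errors are i.i.d.\ copies of a variable $\epsilon$ and are independent of the design.

\medskip
\noindent\textbf{Assumption B.} The variable $\epsilon$ has mean zero, finite variance, and a positive, locally absolutely continuous density $g$. The score $\phi_0=-g'/g$ satisfies $E\sup_{|t|\le1}\phi_0^2(\epsilon+t)<\infty$.

\medskip
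The density $g$ is unknown. Its Fisher information is $I=E\phi_0^2(\epsilon)$, which equals $\sigma^{-2}$ for $N(0,\sigma^2)$ noise. Other examples are the Laplace and logistic laws, and Student laws with more than two degrees of freedom.

Fix a loss exponent $p\ge1$ and a range of smoothness $1<\beta<\beta^*\le\infty$. Put
\[
q(\beta)=\frac{2\beta-2}{2\beta+1},\qquad q^*=q(\beta^*),\qquad q(\infty)=1 .
\]
The setting of \cite{AA} is $p=2$, $\beta^*=\infty$.

\begin{definition}\label{adaptive}
A sequence of estimators $\hat f_n$ of $f(x_0)$ is adaptive if, for every $\beta\in(1,\beta^*)$,
\[
\sup_{f\in\F(\beta,1)}E_f|\hat f_n-f(x_0)|^p\le n^{-pq(\beta)/2+o(1)} .
\]
\end{definition}

This requirement is weak, since it allows the loss of any power of $\log n$. Our lower bound applies to all such estimators.

We now define the constant. Let
\[
a(\theta)=w(x_0,\theta),\qquad J(\theta)=\tfrac12\big(a(\theta)^2+a(-\theta)^2\big).
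\]
For the ERT, $J(\theta)=\cosh(2\mu x_0\cdot\theta^\perp)$. As a function of $\xi\in\R^2$, $J$ means $J(\xi/|\xi|)$. With $q=q(\beta)$, set
\[
G=\frac{\int_{\Sp}J(\theta)^{-q}d\theta}{4\pi(2\beta+1)\sin(\pi q)},\qquad
\lambda_n^2(\beta)=\frac{p(q^*-q)\log n}{nI},
\]
\begin{equation}\label{psi}
\psi_n^2=\psi_n^2(\beta,C)=G\left(\frac{C}{1-q}\right)^{1-q}\left(\frac{\lambda_n^2(\beta)}{q}\right)^{q}.
\end{equation}
In the setting of \cite{AA}, $\psi_n^2$ equals \eqref{headline}.

Two pairs of identities will be used. Let $\gamma=2\beta+1$. Polar coordinates, the substitution $|\xi|=J^{1/\gamma}v$ and Euler's beta integral give
\begin{equation}\label{beta}
\frac1{4\pi^2}\int\frac{J|\xi|\,d\xi}{(J+|\xi|^\gamma)^2}=qG,\qquad
\frac1{4\pi^2}\int\frac{|\xi|^{\gamma+1}d\xi}{(J+|\xi|^\gamma)^2}=(1-q)G .
\end{equation}
Define the frequency $\bar R$ by $\bar R^\gamma=qC/((1-q)\lambda_n^2(\beta))$. Then
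\begin{equation}\label{balance}
\lambda_n^2(\beta)\,qG\bar R^3=q^2\psi_n^2,\qquad (1-q)CG\bar R^{2-2\beta}=(1-q)^2\psi_n^2 .
\end{equation}

We regard $Z$ as a subset of the torus $\Sp\times(\R/4\mathbb Z)$ and extend $Tf$ by zero. On the torus we use the basis $e_k=\exp(ik_1\varphi+i\pi k_2s/2)$, $k\in\mathbb Z^2$, and the norms $\|\sum u_ke_k\|_t^2=\sum(1+|k|^2)^t|u_k|^2$. The following estimates are standard.

\begin{lemma}\label{stab}
For $f$ supported in $B_1$ and $t\ge0$,
\[
\|Tf\|_{t+1/2}\le c_t\|f\|_t,\qquad \|f\|_0\le c\|Tf\|_{1/2},
\]
where $c_t$ is locally bounded in $t$. For the ERT the constants are uniform in $|\mu|\le M$, and $\|(T_\mu-T_{\mu'})f\|_{1/2}\le c|\mu-\mu'|\,\|f\|_0$ for $|\mu|,|\mu'|\le M$.
\end{lemma}

Throughout, $\ell=\log n$ and $\mathcal K$ is a compact subset of $(1,\beta^*)\times(0,\infty)$. We write $A\lesssim B$ for $A\le cB$, and $A\preceq B$ for $A\le n^{o(1)}B$. In the upper bounds, all constants and $o(1)$ terms are non-random. They are uniform in $(\beta,C)\in\mathcal K$, in $f\in\F(\beta,C)$, and in the values $1\le b\le\beta+1/2$ of the index $b$ introduced below. They may depend on $\mathcal K,w,x_0,g,p$ and $\beta^*$. Note that $\|f\|_\infty\lesssim1$ by Sobolev embedding.

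\section{Adaptive strategy}

The estimator is built from a family of filters, a pilot estimator, an estimated score and a selection rule. We start with the filters. For a trial smoothness $b\ge1$, put $R_b=n^{1/(2b+1)}$ and
\[
m_b(\xi)=\frac{nJ}{nJ+|\xi|^{2b+1}},\qquad
f_b(x)=\frac1{2\pi}\int m_b(\xi)\widetilde f(\xi)e^{ix\cdot\xi}d\xi .
\]
Define
\begin{align}
K_b(\theta,s)&=\frac{a(\theta)}{2\pi J(\theta)}\int_\R|\rho|\,m_b(\rho\theta)e^{i\rho(s-x_0\cdot\theta)}d\rho,\label{kernel}\\
r_b(x)&=\frac1{4\pi}\int_{\Sp}\big(w(x,\theta)-a(\theta)\big)K_b(\theta,x\cdot\theta)\,d\theta,\nonumber\\
V_b^2&=\frac1{4\pi^2}\int\frac{|\xi|\,m_b^2(\xi)}{J}\,d\xi
=\frac{R_b^3}{4\pi^2}\int\frac{J|\xi|\,d\xi}{(J+|\xi|^{2b+1})^2}.\label{V}
\end{align}
The kernel $K_b$ is real because $m_b$ is even. Let $\bar K_b=\int K_b\,d\nu$ and $K_b^\circ=K_b-\bar K_b$. The next lemma shows that $K_b$ recovers $f_b(x_0)$ up to an error controlled by the $L^2$ norm of $f$.

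\begin{lemma}\label{kern}
\begin{enumerate}
\item[(a)] We have $\int K_b^2d\nu\le V_b^2\asymp R_b^3$ and
\[
\sup_\theta\int_\R K_b^2(\theta,s)\,ds\lesssim R_b^3,\qquad \|K_b\|_\infty\lesssim R_b^2,\qquad|\bar K_b|\lesssim R_b .
\]
\item[(b)] $\int K_b\,Tf\,d\nu=f_b(x_0)+\int r_bf\,dx$.
\item[(c)] For $\alpha\in C^3(\Sp)$ and $x\in\R^2$,
\[
\Big|\int_{\Sp}\alpha(\theta)K_b(\theta,x\cdot\theta)d\theta\Big|\lesssim\|\alpha\|_{C^3}\min(R_b^2,|x-x_0|^{-2}).
\]
In particular, $\int_{B_1}r_b^2\,dx\lesssim\ell$.
\end{enumerate}
For the ERT the constants are uniform in $|\mu|\le M$.
\end{lemma}

Split the sample into three blocks of sizes $n_1$, $n_1$ and $n-2n_1$, where $n_1=\lfloor n/\ell\rfloor$. The first block gives pilot estimators of $u=Tf$ and of $f$. With $t_n=\ell^2/\sqrt{n_1}$, let
\[
\hat u_k=\frac1{2n_1}\sum_{i\le n_1}Y_i\,\mathbf 1\{|Y_i|\le\sqrt{n_1}\}\,\overline{e_k(z_i)},\qquad
\check u=\sum_{|k|\le n}\hat u_k\,\mathbf 1\{|\hat u_k|>2t_n\}\,e_k .
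\]
Let $\check f$ minimize $\|Th-\check u\|_{1/2}$ over $h\in L^2(B_1)$. The minimizer exists and is unique by Lemma \ref{stab}. We write $\Delta=u-\check u$, so the residuals are $Y_i-\check u(z_i)=\epsilon_i+\Delta(z_i)$.

The second block gives the score. Fix a sequence $\phi_1=0,\phi_2,\phi_3,\dots$ in $C_c^\infty(\R)$ which is dense in $C_c(\R)$ for the supremum norm. Let $\hat D_j$ and $\hat S_j$ be the averages of $\phi_j'$ and $\phi_j^2$ over the residuals of the second block. Let $\hat\jmath$ be the first maximizer of $2\hat D_j-\hat S_j$ among the indices $1\le j\le n$ with $\|\phi_j\|_{C^2}\le\ell$. Put
\[
\hat I=\max(\hat D_{\hat\jmath},1/\ell),\qquad \hat\phi=\phi_{\hat\jmath}/\hat I .
\]
We denote by $E'$ and $P'$ the conditional expectation and probability given the first two blocks.

\begin{lemma}\label{pilot}
Let $N=n^{1/(2\beta+3)}$. For large $n$ there is an event $\Omega_n$, determined by the first two blocks, with $P_f(\Omega_n^c)\le e^{-c\ell^2}$, on which the following hold.
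\begin{enumerate}
\item[(a)] $\|\Delta\|_t\preceq n^{-1/2}N^{t+1}$ for $0\le t\le3/2$. Moreover,
\[
\|\Delta\|_0\preceq n^{-3/10},\quad \|\Delta\|_\infty\preceq n^{-1/20},\quad
\Big|\int\Delta\,d\nu\Big|\preceq n^{-1/2},\quad \|\check f-f\|_0\preceq n^{-1/2}N^{3/2}.
\]
\item[(b)] $\hat I=I+o(1)$ and $\|\hat\phi\|_{C^2}\lesssim\ell$. For an independent error $\epsilon$,
\[
E'\hat\phi^2(\epsilon)=1/I+o(1),\qquad |E'\hat\phi'(\epsilon)-1|\preceq n^{-3/10}.
\]
\end{enumerate}
\end{lemma}

The third block gives the one-step estimators
\begin{equation}\label{onestep}
\bar f_b=\int K_b\check u\,d\nu-\int r_b\check f\,dx+\frac1{n-2n_1}\sum_{i>2n_1}K_b^\circ(z_i)\,\hat\phi\big(Y_i-\check u(z_i)\big).
\end{equation}
We compute them on the grid
\[
\mathcal B_n=\{1+j\ell^{-2}:j=0,1,\dots\}\cap[1,\min(\beta^*,\ell)],
\]
and attach to each the interval
\[
\mathcal I_b=[\bar f_b-\tau_b,\bar f_b+\tau_b],\qquad \tau_b=V_b\left(\frac{p(q^*-q(b))\ell}{n\hat I}\right)^{1/2}.
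\]
Start from the number $0$ and project it successively onto the intervals $\mathcal I_b$, $b\in\mathcal B_n$, in decreasing order of $b$. Then project the result onto $[-\ell,\ell]$. This defines the estimator $f_n^*$. It depends on $w,x_0,p,\beta^*$ and the data, but not on $\beta,C,L$ or $g$.

Our first theorem is an oracle inequality in which both the bias and the threshold have leading constant one.

\begin{theorem}\label{oracle}
Under Assumptions A and B, uniformly in $(\beta,C)\in\mathcal K$, $f\in\F(\beta,C)$ and $\bar b\in\mathcal B_n$ with $\bar b\le\beta+1/2$,
\begin{align*}
\big(E_f|f_n^*-f(x_0)|^p\big)^{1/p}\le{}&\max_{b\in\mathcal B_n,\,b\le\bar b}|f_b(x_0)-f(x_0)|+(1+o(1))\lambda_n(\bar b)V_{\bar b}\\
&+O(n^{-1/2}V_{\bar b})+n^{-q^*/2+o(1)} .
\end{align*}
\end{theorem}

\begin{proof}
The event $\Omega_n^c$ contributes at most $(2\ell)^pe^{-c\ell^2}$ to the risk, which is negligible. It therefore suffices to prove the bound on $\Omega_n$, with $E'$ in place of $E_f$. For $b\le\bar b$ put
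\[
X_b=\bar f_b-f_b(x_0),\qquad v_b^2=\frac{V_b^2}{nI}\asymp\frac{R_b^3}{n}=n^{-q(b)} .
\]

\noindent\textbf{Step 1: the mean of $X_b$.} Let $D=E'\hat\phi'(\epsilon)$. By Taylor's formula, for each $z\in Z$,
\[
E'\hat\phi(\epsilon+\Delta(z))=E'\hat\phi(\epsilon)+D\Delta(z)+O(\ell\Delta^2(z)).
\]
The constant term disappears on integration against $K_b^\circ$. Hence \eqref{onestep} and Lemma \ref{kern}(b) give
\begin{equation}\label{mean}
E'X_b=\int r_b(f-\check f)\,dx-\bar K_b\int\Delta\,d\nu+(D-1)\int K_b^\circ\Delta\,d\nu+O\Big(\ell\int|K_b^\circ|\Delta^2d\nu\Big).
\end{equation}
By Lemmas \ref{kern} and \ref{pilot} and the Cauchy--Schwarz inequality, the absolute values of the first three terms are, up to factors $n^{o(1)}$, at most
\[
n^{-1/2}N^{3/2},\qquad n^{-1/2}R_b,\qquad n^{-3/5}R_b^{3/2}.
\]
For the last term we use the Cauchy--Schwarz inequality in $s$ only, followed by the one-dimensional embedding $H^{1/4}\subset L^4$:
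\[
\int|K_b^\circ|\Delta^2d\nu\lesssim R_b^{3/2}\int_{\Sp}\|\Delta(\theta,\cdot)\|_{L^4}^2d\theta
\lesssim R_b^{3/2}\|\Delta\|_{1/4}^2\preceq R_b^{3/2}n^{-1}N^{5/2}.
\]
Altogether,
\begin{equation}\label{small}
\frac{|E'X_b|}{v_b}\preceq\Big(\frac N{R_b}\Big)^{3/2}+R_b^{-1/2}+n^{-1/10}+n^{-(\beta-1)/(2\beta+3)} .
\end{equation}
Since $R_b\ge n^{1/(2\beta+2)}$ and $\beta>1$, the right side is at most a negative power of $n$. In particular $|E'X_b|\le v_b$ for large $n$.

\medskip
\noindent\textbf{Step 2: the tails of $X_b$.} The summands in \eqref{onestep} are conditionally i.i.d.\ and bounded by $c\ell R_b^2$. Their second moment is at most
\[
\big(E'\hat\phi^2(\epsilon)+c\ell^2\|\Delta\|_\infty\big)\int(K_b^\circ)^2d\nu\le(1+o(1))\,nv_b^2 .
\]
Also $\ell R_b^2/(nv_b)\lesssim\ell(R_b/n)^{1/2}\le\ell n^{-1/3}$, and there are $(1-o(1))n$ summands. Bernstein's inequality and Step 1 give, for all $y>0$,
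\[
P'(|X_b|>yv_b)\le2\exp\left(-\frac{(1-o(1))(y-1)_+^2}{2(1+n^{-1/4}y)}\right).
\]
Thus every fixed moment of $X_b/v_b$ is bounded. Since $(\tau_b/v_b)^2=(1+o(1))p(q^*-q(b))\ell$, we also get
\[
P'(|X_b|>\tau_b)\preceq n^{-p(q^*-q(b))/2}.
\]
For every fixed $j>1$, H\"older's inequality bounds $E'[|X_b|^p\mathbf 1\{|X_b|>\tau_b\}]$ by $c_jv_b^pP'(|X_b|>\tau_b)^{1-1/j}$. As $j$ is arbitrary,
\begin{equation}\label{tail}
E'\big[|X_b|^p\mathbf 1\{|X_b|>\tau_b\}\big]\preceq n^{-pq^*/2}.
\end{equation}

\noindent\textbf{Step 3: the projections.} If $\Pi$ is the projection onto a closed interval $\mathcal I$, then for all real $y$ and $z$,
\[
|\Pi y-z|\le\max\{|y-z|,\operatorname{dist}(z,\mathcal I)\}.
\]
Indeed, $\Pi y$ lies between $y$ and $\Pi z$. Just after the projection onto $\mathcal I_{\bar b}$, the distance to $f(x_0)$ is at most $|\bar f_{\bar b}-f(x_0)|+\tau_{\bar b}$. Apply the last display with $z=f(x_0)$ to each later projection. Since $f(x_0)\in[-\ell,\ell]$ for large $n$, we obtain
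\[
|f_n^*-f(x_0)|\le\max_{b\le\bar b}|f_b(x_0)-f(x_0)|+\tau_{\bar b}+|X_{\bar b}|+\max_{b<\bar b}|X_b|\mathbf 1\{|X_b|>\tau_b\}.
\]
Here $\tau_{\bar b}=(1+o(1))\lambda_n(\bar b)V_{\bar b}$, and the grid has $O(\ell^3)$ points. The theorem follows from Minkowski's inequality, the moment bound for $X_{\bar b}$, and \eqref{tail}.
\end{proof}

Choosing $\bar b$ to balance the first two terms gives the sharp upper bound.

\begin{theorem}\label{upper}
Under Assumptions A and B, for every compact $\mathcal K\subset(1,\beta^*)\times(0,\infty)$,
\[
\limsup_{n\to\infty}\ \sup_{(\beta,C)\in\mathcal K}\ \sup_{f\in\F(\beta,C)}\psi_n^{-p}(\beta,C)\,E_f|f_n^*-f(x_0)|^p\le1 .
\]
\end{theorem}

\begin{proof}
Since $\bar R\asymp(n/\ell)^{1/(2\beta+1)}$, the solution of $R_b=\bar R$ is $b=\beta+O(\log\ell/\ell)$. Let $\bar b$ be a nearest grid point. The derivative of $\log R_b$ in $b$ is $O(\ell)$ and the mesh is $\ell^{-2}$. Hence $\bar b=\beta+o(1)$ and $R_{\bar b}=(1+o(1))\bar R$. By \eqref{V}, \eqref{beta}, \eqref{balance} and continuity in $b$,
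\[
\lambda_n^2(\bar b)V_{\bar b}^2=(1+o(1))\lambda_n^2(\beta)\,qG\bar R^3=(1+o(1))q^2\psi_n^2 .
\]

Let $b\le\bar b$. Then $0\le1-m_b\le1-m_{\bar b}$ for $|\xi|\ge1$, and $1-m_b\lesssim1/n$ for $|\xi|\le1$. The Cauchy--Schwarz inequality gives
\begin{align*}
|f_b(x_0)-f(x_0)|^2&\le\frac C{4\pi^2}\int(1-m_{\bar b})^2|\xi|^{-2\beta}d\xi+O(n^{-2})\\
&=\frac{CR_{\bar b}^{2-2\beta}}{4\pi^2}\int\frac{|\xi|^{4\bar b+2-2\beta}}{(J+|\xi|^{2\bar b+1})^2}\,d\xi+O(n^{-2}).
\end{align*}
The last integral is continuous in $(\bar b,\beta)$ near the diagonal, by dominated convergence. By \eqref{beta} and \eqref{balance}, the right side is $(1+o(1))(1-q)^2\psi_n^2$.

The first two terms in Theorem \ref{oracle} therefore add up to at most $(1+o(1))\psi_n$. The third is $O(\psi_n/\sqrt\ell)$. The fourth is $o(\psi_n)$, because $q^*-q$ is bounded away from zero on $\mathcal K$.
\end{proof}

\begin{remark}
By a diagonal argument, Theorem \ref{upper} also holds for compact sets $\mathcal K_n$ that exhaust $(1,\beta^*)\times(0,\infty)$ slowly enough. It thus covers scales $\beta_1<\dots<\beta_{N_n}$ as in \cite{AA} when $\beta_{N_n}\to\infty$ slowly enough. We do not claim the exact constant for arbitrarily fast growth.
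\end{remark}

\begin{remark}
The estimators of \cite{Abh,AA} weight the view $\theta$ by $1/a(\theta)=e^{-\mu x_0\cdot\theta^\perp}$, which favours the weaker of two opposite views. The factor $a/J$ in \eqref{kernel} favours the stronger one. For a given isotropic filter, the leading variances due to the errors are proportional to $\int e^{-2\mu x_0\cdot\theta^\perp}d\theta$ and $\int J^{-1}d\theta$ respectively. The first grows exponentially in $|\mu||x_0|$, while the second decreases.
\end{remark}

We next show that the constant cannot be lowered on any single ball. Good behaviour at the zero function already forces the lower bound. The competing estimator may use $\beta$, $C$ and $g$.

\begin{theorem}\label{lower}
Let Assumptions A and B hold, and let $\hat f_n$ satisfy
\begin{equation}\label{atzero}
E_{f=0}|\hat f_n|^p\le n^{-pq^*/2+o(1)},
\end{equation}
as every adaptive estimator does. Then for every $\beta\in(1,\beta^*)$ and $C>0$,
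\[
\liminf_{n\to\infty}\ \sup_{f\in\F(\beta,C)}\psi_n^{-p}(\beta,C)\,E_f|\hat f_n-f(x_0)|^p\ge1 .
\]
For $\hat f_n=f_n^*$ the limit exists and equals $1$.
\end{theorem}

\begin{proof}
An adaptive estimator satisfies \eqref{atzero} because $0\in\F(\beta,1)$ for every $\beta<\beta^*$. By Theorem \ref{upper}, $f_n^*$ is adaptive, so the last assertion follows from the lower bound.

For later use we allow a more general centre. Let $f_{n,0}$ be supported in $B_1$, with $\|f_{n,0}\|_\beta\to0$, and assume
\begin{equation}\label{centre}
E_{f_{n,0}}|\hat f_n-f_{n,0}(x_0)|^p\le n^{-pq^*/2+o(1)} .
\end{equation}
The theorem is the case $f_{n,0}=0$.

Put
\[
Q_0(\chi)=\int J|\xi|^{-1}|\widetilde\chi|^2d\xi,\qquad Q_1(\chi)=\int|\xi|^{2\beta}|\widetilde\chi|^2d\xi,
\]
and define the real function $\chi_0$ by $\widetilde\chi_0=|\xi|/(2\pi(J+|\xi|^{2\beta+1}))$. By \eqref{beta},
\[
Q_0(\chi_0)=qG,\qquad Q_1(\chi_0)=(1-q)G,\qquad\chi_0(0)=G .
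\]
In the norm $(Q_0+Q_1)^{1/2}$, we can approximate $\chi_0$ by functions with Fourier transform in $C_c^\infty(\R^2\setminus\{0\})$. This norm is continuous on the Schwartz space, so we can also approximate $\chi_0$ by functions in $C_c^\infty(\R^2)$. Evaluation at $0$ is continuous in this norm because $\beta>1$. Fix $0<\delta<1/4$. Approximating $(1-\delta)\chi_0$, we find a real $\chi\in C_c^\infty(\R^2)$ with
\[
Q_0(\chi)\le(1-\delta)qG,\qquad Q_1(\chi)\le(1-\delta)(1-q)G,\qquad\chi(0)\ge(1-2\delta)G .
\]
Let
\[
\zeta_n(x)=\frac{\psi_n}{G}\chi\big(\bar R(x-x_0)\big),\qquad f_{n,1}=f_{n,0}+\zeta_n .
\]
By scaling and \eqref{balance},
\[
\|\zeta_n\|_\beta^2=(\psi_n/G)^2\bar R^{2\beta-2}(Q_1(\chi)+o(1))\le(1-\delta+o(1))C .
\]
The support of $\zeta_n$ shrinks to $x_0$, and $\|f_{n,1}\|_\infty\to0$. So $f_{n,1}\in\F(\beta,C)$ for large $n$.

Let $T_0$ be the classical Radon transform. Since $w$ is smooth,
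\[
T\zeta_n(\theta,x_0\cdot\theta+t/\bar R)=\frac{\psi_n}{G\bar R}\big(a(\theta)T_0\chi(\theta,t)+O(1/\bar R)\big),
\]
and the left side vanishes for $t$ outside a fixed bounded set. The Fourier slice theorem and Plancherel's identity give
\[
\frac1{4\pi}\iint a^2(T_0\chi)^2dt\,d\theta=\frac12\int_{\Sp}a^2(\theta)\int_\R|\widetilde\chi(\rho\theta)|^2d\rho\,d\theta=Q_0(\chi).
\]
Hence $\|T\zeta_n\|_\infty\to0$ and, by \eqref{balance},
\begin{equation}\label{energy}
\int(T\zeta_n)^2d\nu=(\psi_n/G)^2\bar R^{-3}(Q_0(\chi)+o(1))\le(1-\delta+o(1))\lambda_n^2(\beta).
\end{equation}
To compare the two laws we need the following lemma.

\begin{lemma}\label{lik}
As $d\to0$, the variable $\log(g(\epsilon)/g(\epsilon+d))$ has mean $(I/2+o(1))d^2$ and second moment $O(d^2)$.
\end{lemma}

Let $P_0$ and $P_1$ be the laws of the data under $f_{n,0}$ and $f_{n,1}$. Under $P_1$,
\[
\Lambda:=\log\frac{dP_1}{dP_0}=\sum_{i=1}^n\log\frac{g(\epsilon_i)}{g(\epsilon_i+T\zeta_n(z_i))}.
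\]
Put $d_n=p(q^*-q)\ell/2=nI\lambda_n^2(\beta)/2$. By Lemma \ref{lik} and \eqref{energy}, under $P_1$ the mean of $\Lambda$ is at most $(1-\delta+o(1))d_n$ and its variance is $O(\ell)$. Chebyshev's inequality gives $P_1(\Lambda>(1-\delta/2)d_n)\to0$.

Let $A=\{|\hat f_n-f_{n,0}(x_0)|\ge\delta\psi_n\}$. By \eqref{centre} and Markov's inequality, $P_0(A)\le e^{-d_n+o(\ell)}$. Therefore
\[
P_1(A)\le e^{(1-\delta/2)d_n}P_0(A)+P_1\big(\Lambda>(1-\delta/2)d_n\big)\longrightarrow0 .
\]
Outside $A$ we have $|\hat f_n-f_{n,1}(x_0)|\ge(1-3\delta)\psi_n$. The risk at $f_{n,1}$ is thus at least $(1-o(1))(1-3\delta)^p\psi_n^p$. Let $\delta\to0$.
\end{proof}

\begin{remark}
Varying $\beta^*$ gives the exact price of doing better on one ball. Take $p=2$ and $0<\varrho<1$. Suppose that the maximal risk of an estimator on one class $\F(\beta,C)$ is at most $\varrho+o(1)$ times the value of $\psi_n^2$ for $\beta^*=\infty$. By Theorem \ref{lower}, its risk at $f=0$ is not $O(n^{-q'})$ for any
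\[
q'>q+(1-q)\varrho^{1/q}.
\]
Theorem \ref{upper}, with $q^*$ equal to the right side, shows that this exponent is attained. In particular no estimator has the minimax rate on all classes, which is the non-existence statement of \cite[Theorem 4]{AA}.
\end{remark}

Finally we consider the ERT when it is known only that $|\mu|\le M$. Radial functions must be excluded, since for them the data determine neither $\mu$ nor $f$ \cite{Her,Sol}. Let $f^{\rm rad}$ be the average of $f$ over rotations about the origin. Fix any positive sequence $\eta_n\to0$ with $\eta_n=n^{-o(1)}$, such as $1/\log n$, and put
\[
\F_n(\beta,C)=\{f\in\F(\beta,C):\|f-f^{\rm rad}\|_0\ge\eta_n\}.
\]
The estimators $\check u$, $\hat I$ and $\hat\phi$ do not involve $\mu$. Now let $(\hat\mu,\check f)$ minimize $\|T_{\mu'}h-\check u\|_{1/2}$ over $\mu'\in n^{-1}\mathbb Z\cap[-M,M]$ and $h\in L^2(B_1)$, taking the smallest $\mu'$ in case of a tie. Define $f_n^{**}$ in the same way as $f_n^*$, using this $\check f$ and the weight $e^{\hat\mu x\cdot\theta^\perp}$.

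\begin{theorem}\label{unknown}
Let $T=T_\mu$, let Assumption B hold, and let $\psi_n$ be given by \eqref{psi} with the true $\mu$. Then
\[
\limsup_{n\to\infty}\ \sup_{|\mu|\le M}\ \sup_{(\beta,C)\in\mathcal K}\ \sup_{f\in\F_n(\beta,C)}\psi_n^{-p}E_{\mu,f}|f_n^{**}-f(x_0)|^p\le1 .
\]
Conversely, fix $\mu$ and let $\hat f_n$, which may use $\mu$, satisfy Definition \ref{adaptive} with $\F_n$ in place of $\F$. Then the lower bound of Theorem \ref{lower} holds with $\F_n$ in place of $\F$.
\end{theorem}

\begin{proof}
We use the following stability estimate for the identification problem.

\begin{lemma}\label{ident}
Let $|\mu|,|\mu'|\le M$, and let $f\in H^1(\R^2)$ and $h\in L^2(\R^2)$ be supported in $B_1$. Then
\[
|\mu-\mu'|\,\|f-f^{\rm rad}\|_0^{5/2}\le c_M\|f\|_1^{3/2}\,\|T_\mu f-T_{\mu'}h\|_0 .
\]
\end{lemma}

The assertions of Lemma \ref{pilot} about $\Delta$, $\hat I$ and $\hat\phi$ use only a bound on $\|u\|_{\beta+1/2}$, so they hold uniformly in $|\mu|\le M$. Work on $\Omega_n$. Compare $(\hat\mu,\check f)$ with $(\mu',f)$, where $\mu'$ is a grid point within $1/n$ of $\mu$. By Lemma \ref{stab},
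\[
\|T_{\hat\mu}\check f-T_\mu f\|_{1/2}\le2\|\Delta\|_{1/2}+O(1/n)\preceq n^{-1/2}N^{3/2}.
\]
Since $\eta_n^{-5/2}=n^{o(1)}$, Lemma \ref{ident} gives $|\hat\mu-\mu|\preceq n^{-1/2}N^{3/2}$. By Lemma \ref{stab} again,
\[
\|\check f-f\|_0\lesssim\|T_{\hat\mu}\check f-T_\mu f\|_{1/2}+\|(T_\mu-T_{\hat\mu})f\|_{1/2}\preceq n^{-1/2}N^{3/2}.
\]
So all of Lemma \ref{pilot} remains true.

Given the first two blocks, $\hat\mu$ is fixed, and Lemma \ref{kern} applies to the weight $e^{\hat\mu x\cdot\theta^\perp}$. The only change in the proof of Theorem \ref{oracle} is the additional term
\[
\int K_b\,(T_\mu-T_{\hat\mu})f\,d\nu=\frac1{4\pi}\int f(x)\int_{\Sp}\big(e^{\mu x\cdot\theta^\perp}-e^{\hat\mu x\cdot\theta^\perp}\big)K_b(\theta,x\cdot\theta)\,d\theta\,dx
\]
in \eqref{mean}. By Lemma \ref{kern}(c), its absolute value is at most
\[
c|\mu-\hat\mu|\,\|f\|_\infty\int_{B_1}\min(R_b^2,|x-x_0|^{-2})\,dx\preceq n^{-1/2}N^{3/2}.
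\]
Thus \eqref{small} still holds. The proofs of Theorems \ref{oracle} and \ref{upper} then bound the conditional risk by $(1+o(1))\psi_n^p$, with $\psi_n$ computed at $\hat\mu$. Since $G$ is positive and continuous in $(\mu,\beta)$, we may replace $\hat\mu$ by $\mu$. The event $\Omega_n^c$ is negligible as before.

For the converse, take a smooth $h$ supported in $B_1$ with $h^{\rm rad}=0$ and $\|h\|_0=1$, and put $f_{n,0}=2\eta_nh$. For each $\beta'<\beta^*$ this function lies in $\F_n(\beta',1)$ for large $n$, so \eqref{centre} holds. In the proof of Theorem \ref{lower} we have $\|\zeta_n\|_0=O(\psi_n)=o(\eta_n)$. Hence $f_{n,1}\in\F_n(\beta,C)$ for large $n$, and that proof applies.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{stab}]
We use two known facts about Radon transforms with a smooth positive weight; see \cite[Chapter VI]{GS}, \cite{Qui} and \cite[Section 25.3]{Hor}. First, $T$ and $T^\sharp$ are Fourier integral operators of order $-1/2$ associated with local canonical graphs, so they map $H^t_{\rm comp}$ continuously into $H^{t+1/2}_{\rm loc}$. Second, $T^\sharp T$ is an elliptic pseudodifferential operator of order $-1$.

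Let $\chi$ be a smooth cutoff, equal to $1$ near $B_1$ and supported in $\{|x|<3/2\}$. The first fact, applied to $f\mapsto T(\chi f)$, gives the first estimate. Interpolation makes $c_t$ locally bounded. The elliptic estimate gives, for $f\in L^2(B_1)$,
\[
\|f\|_0\lesssim\|\chi T^\sharp Tf\|_1+\|f\|_{-1}\lesssim\|Tf\|_{1/2}+\|f\|_{-1}.
\]
Suppose that $\|f_j\|_0=1$ and $\|Tf_j\|_{1/2}\to0$. A subsequence converges in $H^{-1}$, and hence in $L^2$ by the last display. Its limit $f$ is nonzero and satisfies $Tf=0$. By ellipticity $f$ is smooth, which contradicts Assumption A. This proves the second estimate.

For the ERT, expand $e^{\mu x\cdot\theta^\perp}$ in powers of $\mu(x_2\cos\varphi-x_1\sin\varphi)$. Multiplication by $x_1$ or $x_2$ is bounded on $H^t$ functions supported in $B_1$, and multiplication by $\cos\varphi$ or $\sin\varphi$ is bounded on $H^{t+1/2}$ of the torus. So the coefficient of $\mu^j$ in $T_\mu$ has operator norm at most $c^{j+1}/j!$. This gives the uniform upper bound and the Lipschitz estimate. The uniform lower bound follows by continuity and compactness of $[-M,M]$.
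\end{proof}

\begin{proof}[Proof of Lemma \ref{kern}]
(a) Plancherel's identity gives
\[
\int_\R K_b^2(\theta,s)\,ds=\frac{a^2(\theta)}{\pi J^2(\theta)}\int_0^\infty\rho^2m_b^2(\rho\theta)\,d\rho .
\]
Since $J$ and $m_b$ are even, we may replace $a^2$ by $J$ after integrating in $\theta$. This gives $\int K_b^2d\nu\le V_b^2$, and $V_b^2\asymp R_b^3$ follows from \eqref{V}. The other bounds follow from $m_b(\xi)\lesssim\min(1,(R_b/|\xi|)^3)$. For $\bar K_b$ we also use $|\int_{-1}^1e^{i\rho s}ds|\le2/|\rho|$.

(b) Put $y=x-x_0$ and $\omega=\xi/|\xi|$. Passing from polar to Cartesian coordinates, we get
\begin{equation}\label{back}
\int_{\Sp}\alpha(\theta)K_b(\theta,x\cdot\theta)\,d\theta=\frac1{2\pi}\int\frac{(\alpha a)(\omega)+(\alpha a)(-\omega)}{J(\omega)}\,m_b(\xi)e^{iy\cdot\xi}d\xi .
\end{equation}
For $\alpha=a$ the fraction equals $2$. Now write $\int K_bTf\,d\nu=(4\pi)^{-1}\int f\,T^\sharp K_b\,dx$ and split $w=a+(w-a)$. The first part gives $f_b(x_0)$ and the second gives $\int r_bf\,dx$.

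(c) Let $S(\xi)$ be the factor multiplying $e^{iy\cdot\xi}$ in \eqref{back}. We have $m_b=1/(1+H)$ with $H=|\xi|^{2b+1}/(nJ)$, and $|\nabla^jH|\lesssim|\xi|^{-j}H$. Hence, uniformly in $n$,
\[
|\nabla^jS(\xi)|\lesssim\|\alpha\|_{C^3}|\xi|^{-j}m_b(\xi),\qquad 0\le j\le3 .
\]
The case $j=0$ bounds \eqref{back} by $c\|\alpha\|_{C^3}R_b^2$. For the other bound, use a smooth dyadic partition of unity. Estimating directly or integrating by parts three times, we see that the piece $|\xi|\asymp2^k$ contributes at most
\[
c\|\alpha\|_{C^3}2^{2k}\min\big(1,(2^k|y|)^{-3}\big).
\]
The sum over $k\in\mathbb Z$ is at most $c\|\alpha\|_{C^3}|y|^{-2}$.

Finally, $\alpha=w(x,\cdot)-a$ has $\|\alpha\|_{C^3}\lesssim|y|$ for $x\in B_1$. So $|r_b(x)|\lesssim\min(R_b^2|y|,|y|^{-1})$, and $\int_{B_1}r_b^2dx\lesssim1+\log R_b$. All constants depend on $w$ only through $\min J$ and finitely many derivatives on $B_1\times\Sp$. This gives the uniformity in $\mu$.
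\end{proof}

\begin{proof}[Proof of Lemma \ref{pilot}]
(a) By Lemma \ref{stab}, $\|u\|_{\beta+1/2}\lesssim1$. Hence $u$ is bounded, $EY_1^2\lesssim1$, and $|u_k|\lesssim(1+|k|)^{-3/2}$. We have $u_k=\frac12E[Y_1\overline{e_k(z_1)}]$, and the truncation changes this mean by at most $EY_1^2/\sqrt{n_1}=o(t_n)$. Bernstein's inequality gives
\[
P(|\hat u_k-E\hat u_k|>t_n/2)\le4\exp\Big(-\frac{cn_1t_n^2}{1+\sqrt{n_1}\,t_n}\Big)\le4e^{-c'\ell^2}.
\]
So outside an event of probability $e^{-c\ell^2}$, we have $|\hat u_k-u_k|\le t_n$ for all $|k|\le n$. A retained coefficient then has $|u_k|>t_n$, and a discarded one has $|u_k|\le3t_n$. Also $|u_k|\le t_n$ for $|k|>n$. Thus
\[
|\Delta_k|\le3\min(t_n,|u_k|)\qquad\text{for all }k .
\]
Splitting the sum at $|k|=N$ gives, for $0\le t\le3/2$,
\[
\|\Delta\|_t^2\lesssim t_n^2N^{2t+2}+N^{2t-2\beta-1}\preceq n^{-1}N^{2t+2}.
\]
Since $N\le n^{1/5}$ and $\|\Delta\|_\infty\lesssim\|\Delta\|_{5/4}$, the bounds on $\|\Delta\|_0$ and $\|\Delta\|_\infty$ follow. Next,
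\[
\Big|\int\Delta\,d\nu\Big|\lesssim\sum_{j\in\mathbb Z}\frac{|\Delta_{(0,j)}|}{1+|j|}\lesssim\ell t_n+n^{-3/2}\preceq n^{-1/2}.
\]
By Lemma \ref{stab} and the definition of $\check f$, we have $\|\check f-f\|_0\lesssim\|T\check f-u\|_{1/2}\le2\|\Delta\|_{1/2}$.

(b) Put $D_j=E\phi_j'(\epsilon)$ and $S_j=E\phi_j^2(\epsilon)$. Condition on a first block for which (a) holds. For each admissible $j$, the means of $\hat D_j$ and $\hat S_j$ differ from $D_j$ and $S_j$ by $O(\ell^2\|\Delta\|_0)$. By Hoeffding's inequality and a union bound, all these averages are within $\ell^3/\sqrt{n_1}$ of their means, outside an event of probability $e^{-c\ell^2}$. Let $\Omega_n$ be the event on which this and (a) hold. On it,
\begin{equation}\label{emp}
|\hat D_j-D_j|+|\hat S_j-S_j|\preceq n^{-3/10}
\end{equation}
for all admissible $j$. Integration by parts gives $D_j=E[\phi_j(\epsilon)\phi_0(\epsilon)]$, so
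\[
2D_j-S_j=I-E(\phi_j-\phi_0)^2(\epsilon).
\]
The sequence $(\phi_j)_{j\ge1}$ is dense in $L^2(g)$, and each fixed $j$ is admissible for large $n$. By \eqref{emp} and the choice of $\hat\jmath$, it follows that $E'(\phi_{\hat\jmath}-\phi_0)^2(\epsilon)=o(1)$. Hence $D_{\hat\jmath}=I+o(1)$ and $S_{\hat\jmath}=I+o(1)$. For large $n$ we therefore have $\hat I=\hat D_{\hat\jmath}$, and all the assertions follow from \eqref{emp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lik}]
The variable equals $\int_0^d\phi_0(\epsilon+t)\,dt$, so its second moment is $O(d^2)$ by Assumption B. Since $E\phi_0(\epsilon)=0$, Fubini's theorem gives
\[
E\phi_0(\epsilon+t)=\int\phi_0(y)\big(g(y-t)-g(y)\big)dy=\int_0^tE[\phi_0(\epsilon+v)\phi_0(\epsilon)]\,dv .
\]
Translation is continuous in $L^1_{\rm loc}$, so $\phi_0(\epsilon+v)\to\phi_0(\epsilon)$ in probability as $v\to0$. By Assumption B and dominated convergence, the last integrand tends to $I$. Thus $E\phi_0(\epsilon+t)=(I+o(1))t$, and integrating in $t$ gives the mean.
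\end{proof}

\begin{proof}[Proof of Lemma \ref{ident}]
We may assume $M\ge1$. The function $\widetilde f$ is entire, so the expansion
\[
\widetilde f(r\theta(\varphi))=\sum_{k\in\mathbb Z}F_k(r)e^{ik\varphi}
\]
holds for complex $\varphi$ as well. Let $U_k(\rho)$ be the $k$th Fourier coefficient in $\varphi$ of
\[
\frac1{2\pi}\int_\R T_\mu f(\theta,s)e^{-i\rho s}ds=\widetilde f(\rho\theta+i\mu\theta^\perp).
\]
For $\rho\ge2M$, put $r=\sqrt{\rho^2-\mu^2}$ and $\kappa=\operatorname{artanh}(\mu/\rho)$. Then
\[
\rho\theta+i\mu\theta^\perp=r\theta(\varphi+i\kappa),\qquad-\rho\theta+i\mu\theta^\perp=r\theta(\varphi+\pi-i\kappa).
\]
This gives the classical relations (see \cite{MP})
\[
U_k(\rho)=e^{-k\kappa}F_k(r),\qquad U_k(-\rho)=(-1)^ke^{k\kappa}F_k(r).
\]
The same relations hold for $(\mu',h)$, with $\kappa'=\operatorname{artanh}(\mu'/\rho)$. Let $W_k$ be the corresponding coefficients of $T_\mu f-T_{\mu'}h$. The contribution of $h$ cancels in the combination
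\begin{equation}\label{cancel}
e^{k\kappa'}W_k(\rho)-(-1)^ke^{-k\kappa'}W_k(-\rho)=2\sinh\big(k(\kappa'-\kappa)\big)F_k(r).
\end{equation}
Suppose that $k\ne0$ and $r\ge2M+|k|/2$. Then $r\le\rho\le2r$, $|k\kappa'|\le4M$ and $|\kappa-\kappa'|\ge|\mu-\mu'|/\rho$. So \eqref{cancel} yields
\[
|\mu-\mu'|^2r^{-2}|F_k(r)|^2\lesssim|W_k(\rho)|^2+|W_k(-\rho)|^2 .
\]
Put $A_t=\sum_{k\ne0}\int_{2M+|k|/2}^\infty|F_k(r)|^2r^t\,dr$. Since $dr/d\rho\le2$, Plancherel's identity gives
\[
|\mu-\mu'|^2A_{-2}\lesssim\|T_\mu f-T_{\mu'}h\|_0^2 .
\]
By H\"older's inequality $A_1\le A_{-2}^{2/5}A_3^{3/5}$, and $A_3\lesssim\|f\|_1^2$. It remains to show that $A_1\gtrsim\|f-f^{\rm rad}\|_0^2$.

We use a compactness argument of Amrein--Berthier type \cite{AB}. Let $\Pi$ be the orthogonal projection of $L^2(\R^2)$ which keeps $F_k(r)$ for $r<2M+|k|/2$, $k\in\mathbb Z$, and sets it to zero elsewhere. For $f\in L^2(B_1)$ and such $r$, shifting $\varphi$ by $\pm i$ gives
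\[
|F_k(r)|\lesssim e^{-|k|+r\sinh1}\|f\|_0\lesssim e^{-|k|/3}\|f\|_0 .
\]
So the restriction of $\Pi$ to $L^2(B_1)$ is a Hilbert--Schmidt operator, and it attains its norm. If this norm were $1$, some nonzero function in $L^2(B_1)$ would be fixed by $\Pi$. Each of its coefficients $F_k$ would be analytic in $r$ and vanish for large $r$, hence vanish identically, which is impossible. The norm is therefore less than $1$, and
\[
2\pi A_1=\|(1-\Pi)(f-f^{\rm rad})\|_0^2\gtrsim\|f-f^{\rm rad}\|_0^2 .\qedhere
\]
\end{proof}

\end{document}
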